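# KKT Conditions via Convexificators for Sobolev Local Minimizers of Continuous-Time Problems: the Sharp Time Regularity of the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-smooth continuous-time problems with inequality constraints whose data have bounded upper semi-regular convexificators. Under a Mangasarian–Fromovitz qualification imposed only almost everywhere, and under measurability and integrable domination assumptions, we prove KKT conditions at trajectories that are optimal merely against small $W^{\sigma,p}$ variations. Here $0<\sigma\le1$ and $\sigma p>1$, or $\sigma=p=1$. The constraints must have a suitable modulus of continuity in time, and we determine exactly which concave moduli suffice. The criterion is a power series condition for $\sigma p<2$, an exponential series condition for $\sigma p=2$, and a Hölder bound for $\sigma p>2$. The conditions hold pointwise with measurable multipliers, and in integral form with essentially bounded multipliers. For $L^\infty$ local minimizers, no regularity in time is needed.

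**Keywords.** Continuous-time programming, Convexificator, KKT conditions, Sobolev local minimizer, Modulus of continuity.

**MSC.** 90C46, 49J52, 46E35.

## 1 Introduction

Continuous-time programming began with Bellman's bottleneck problems [2], and Hanson and Mond [13] took up the nonlinear case. Fritz John (FJ) and Karush–Kuhn–Tucker (KKT) conditions for Lipschitz data were studied by Brandão et al. [4], and for several objectives by Nobakhtian and Pouryayevali [17]. Much of this literature uses Zalmai's generalized Gordan theorem [24], which was later found not to hold as stated [1]. For smooth data with equality and inequality constraints, do Monte and de Oliveira proved pointwise KKT conditions under Mangasarian–Fromovitz and constant rank qualifications [7, 8]. Asymptotic KKT conditions and an associated qualification were given recently in [9, 15].

Convexificators go back to Demyanov [6] and to Jeyakumar and Luc [14]. The upper semi-regular version is due to Dutta and Chandra [10]. It only bounds the Dini derivatives at one point, so it can be smaller than the Clarke sub-differential and can exist for discontinuous functions. The work closest to ours is [16, Theorem 2]. It states that an optimal solution in $L^\infty$ satisfies an integral KKT inclusion with essentially bounded multipliers. The data are assumed to be continuous at the solution and to have bounded upper semi-regular convexificators, and a generalized Mangasarian–Fromovitz constraint qualification (GMFCQ) is imposed.

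These results use optimality against discontinuous competitors. They give no information about a trajectory that is optimal only among $H^1$ or $C^1$ trajectories, or only in a neighborhood defined by such a norm. Interchange rules for continuous selections [11, 18] do not control derivatives. The standard necessary conditions for state constraints [23] use sub-differentials that collect gradients from neighboring times. We know of no earlier result that determines when the rule of [16] survives for regular variations.

Our aim is to settle this question. Under GMFCQ and assumptions (A1)–(A3) of Section 3, we prove the KKT conditions at $W^{\sigma,p}$ local minimizers whenever the time modulus $\omega$ of the constraints passes an explicit test (Theorem 2). For every concave modulus that fails the test, we construct a counterexample with one variable, one constraint and a linear objective (Theorem 3). Under the same assumptions, the test gives the following.

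- For $W^{1,1}$, every modulus suffices.
- For $W^{1,p}$ with $1<p<\infty$, the critical Hölder exponent is $1-1/p$. This exponent itself suffices if and only if $p>2$.
- For $H^1=W^{1,2}$, the modulus $\sqrt{s/(\log\log(1/s))^q}$ suffices if and only if $q\ge1$.
- If the constraints are Lipschitz in time along the trajectory, $C^1$ variations suffice. In general, $C^{1,\alpha}$ variations do not.

Theorem 2 also contains [16, Theorem 2], removes its continuity assumption and adds a pointwise conclusion. That case needs only the familiar localization behind [19, Theorem 14.60] and a truncation argument in the spirit of [3]. The main novelty is the treatment of regular variations and its converse. There we adapt three classical ideas: the Marcinkiewicz integral of the distance to a closed set [21, Chapter I], the summation of weak type estimates [22], and random translations [20].

Section 2 fixes the notation and proves four lemmas. Section 3 contains the optimality conditions and their sharpness, and Section 4 concludes.

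## 2 Notations and Preliminaries

Let $Z$ be a nonempty open subset of $L^\infty_m[0,T]$, and let $\theta,\rho_i:[0,T]\times\mathbb R^m\to\mathbb R$. We consider

$$
\begin{aligned}
\text{(CTP)}\qquad \min\ &\Theta(R)=\int_0^T\theta(t,R(t))\,dt,\\
\text{s.t. }&\rho_i(t,R(t))\le0,\quad i\in I=\{1,\dots,r\},\ \text{a.e. }t\in[0,T],\\
&R\in Z .
\end{aligned}
$$

The functions $t\mapsto\theta(t,R(t))$ and $t\mapsto\rho_i(t,R(t))$ are assumed to be Lebesgue integrable for every $R\in Z$. The feasible set is $\Omega$. We write $|A|$ for Lebesgue measure, $x_+=\max\{x,0\}$, and $H_\Delta(d)=\sup_{\xi\in\Delta}\langle\xi,d\rangle$. The letter $C$ denotes constants that may change from line to line.

A closed set $\partial^*\psi(y)\subset\mathbb R^m$ is an *upper semi-regular convexificator* (u.s.r.c) of $\psi:\mathbb R^m\to\mathbb R$ at $y$ if

$$
\psi^+(y;d):=\limsup_{s\downarrow0}\frac{\psi(y+sd)-\psi(y)}{s}\le H_{\partial^*\psi(y)}(d),\qquad\forall d\in\mathbb R^m .
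$$

The integral of a multi-function is the set of integrals of its integrable selections. A multi-function is *integrably bounded* if the norms of all its elements are bounded by one integrable function. Let $\mathcal L\otimes\mathcal B$ be the product of the Lebesgue and Borel $\sigma$-algebras. If a compact-valued multi-function is measurable, then the graph of its convex hull belongs to $\mathcal L\otimes\mathcal B$ [5].

**Theorem 1.** ([5, Theorems III.22 and III.23]) *Let $G\subset[0,T]\times\mathbb R^n$ belong to $\mathcal L\otimes\mathcal B$. Its projection on $[0,T]$ is Lebesgue measurable, and on this projection there is a measurable function whose graph lies in $G$.*

We next introduce the spaces of variations. Throughout the paper,

$$
0<\sigma\le1,\quad1\le p\le\infty,\quad\text{and either }\ \sigma p>1\ \text{ or }\ \sigma=p=1;\qquad\kappa:=\sigma-\frac1p .
$$

For a continuous function $f$ on an interval $Q$, define

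$$
[f]_Q=\begin{cases}
\|f'\|_{L^p(Q)},&\sigma=1,\\[1mm]
\Big(\displaystyle\int_Q\int_Q\frac{|f(t)-f(u)|^p}{|t-u|^{1+\sigma p}}\,dt\,du\Big)^{1/p},&\sigma<1,\ p<\infty,\\[3mm]
\displaystyle\sup_{t\ne u}\frac{|f(t)-f(u)|}{|t-u|^\sigma},&\sigma<1,\ p=\infty .
\end{cases}
$$

In the first case $[f]_Q=\infty$ unless $f$ is locally absolutely continuous. The space $W^{\sigma,p}$ consists of the continuous functions on $[0,T]$ with finite norm $\|f\|_\infty+[f]_{[0,T]}$. The space $V^{\sigma,p}$ consists of the continuous functions $h:\mathbb R\to\mathbb R$ with compact support in $(0,T)$ and finite norm $\|h\|_\infty+[h]_{\mathbb R}$. We give $C_c^1=C^1_c(0,T)$ the norm of $V^{1,\infty}$.

**Proposition 1.**

*(i) If $|f(t)-f(u)|\le\sup_n|f_n(t)-f_n(u)|$ for all $t,u\in Q$, then $[f]_Q\le\|([f_n]_Q)_n\|_{\ell^p}$.*

*(ii) Let $\chi(t)=\min\{1,t_+\}$. Then $[\chi(\pm(\cdot-a)/\delta)]_{\mathbb R}=C\delta^{-\kappa}$ for $\delta>0$, with $C=C(\sigma,p)<\infty$.*

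*(iii) On a compact interval $Q$, $\operatorname{osc}_Qf\le C(\sigma,p)|Q|^\kappa[f]_Q$.*

*(iv) If $Q_k\subset Q$ are non-overlapping intervals, then $\|([f]_{Q_k})_k\|_{\ell^p}\le[f]_Q$.*

Parts (i) and (iv) follow from the definitions; for (i) with $\sigma=1$, use $|f(t)-f(u)|\le|\int_u^t\sup_n|f_n'||$. Part (ii) follows by scaling, and the double integral for $\chi$ converges because $\sigma<1<\sigma p$. Part (iii) is Morrey's inequality, whose fractional case follows from [12].

A *modulus* is a concave increasing homeomorphism $\omega$ of $[0,\infty)$ onto itself. We associate with it the numbers

$$
\ell_j=\omega^{-1}(2^{-j}),\qquad\beta_j=2^{-j}\ell_j^{-\kappa},\qquad j\ge1 .
$$

By concavity, $\omega$ is subadditive and $\ell_{j+1}\le\ell_j/2$.

**Definition 1.** The modulus $\omega$ is *admissible for $(\sigma,p)$* if

$$
\begin{cases}
\sum_j\beta_j^{\,p/(2-\sigma p)}<\infty,&\text{when }\sigma p<2,\\[1mm]
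\sum_j\exp(-c\,\beta_j^{-p})<\infty\ \text{ for some }c>0,&\text{when }\sigma p=2,\\[1mm]
\sup_j\beta_j<\infty,&\text{when }2<\sigma p\le\infty .
\end{cases}
$$

In all three cases, admissibility implies that $(\beta_j)$ is bounded.

**Example 1.** For $\sigma=p=1$ we have $\beta_j=2^{-j}$, so every modulus is admissible. Now let $\sigma p>1$.

- If $\omega(s)=s^\alpha$ with $0<\alpha\le1$, then $\beta_j=2^{-j(1-\kappa/\alpha)}$. Thus $\omega$ is admissible exactly when $\alpha>\kappa$, or $\alpha=\kappa$ and $\sigma p>2$.
- If $\sigma p<2$ and $\omega(s)=s^\kappa(\log(1/s))^{-q}$ near zero, then $\beta_j\asymp j^{-q}$. Thus $\omega$ is admissible exactly when $q>2/p-\sigma$.
- If $\sigma p=2$ and $\omega(s)^p=s(\log\log(1/s))^{-q}$ near zero, then $\beta_j^{-p}\sim(\log j)^q$. Thus $\omega$ is admissible exactly when $q\ge1$.

The first lemma is an estimate of Marcinkiewicz type.

**Lemma 1.** *Let $\omega$ be admissible for $(\sigma,p)$, and let $E\subset(0,T)$ be nonempty and compact. Put*

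$$
G_j=\{t\in\mathbb R:\operatorname{dist}(t,E)\ge\ell_j\},\qquad\delta_j(a)=\operatorname{dist}(a,G_j).
$$

*Then, for a.e. $a\in E$,*

$$
S_J(a):=\big\|\big(2^{-j}\delta_j(a)^{-\kappa}\big)_{j\ge J}\big\|_{\ell^p}\longrightarrow0\qquad(J\to\infty).
$$

*Proof.* The case $\kappa=0$ is trivial, so let $\kappa>0$. On $E$ put $f_j=\ell_j/\delta_j$. Then $0<f_j\le1$ and $2^{-j}\delta_j^{-\kappa}=\beta_jf_j^\kappa$.

Let $n_j$ be the number of components of $\mathbb R\setminus E$ of length at least $2\ell_j$, including the two unbounded ones, and let $\eta_j=2n_j\ell_j$. Since $\ell_{j+1}\le\ell_j/2$, a bounded component contributes at most twice its length to $\sum_j\eta_j$. Hence $\sum_j\eta_j\le2T+8\ell_1$. The set $G_j$ is a union of $n_j$ intervals and does not meet $E$. Therefore

$$
|\{a\in E:f_j(a)>u\}|\le\min\{T,\eta_j/u\},\qquad u>0. \tag{1}
$$

By the Borel–Cantelli lemma, $f_j\to0$ a.e. on $E$. This proves the lemma for $p=\infty$.

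For $p<\infty$, put $\gamma=\kappa p=\sigma p-1$ and $\mu_j=\beta_j^p$. It suffices to show that $\sum_j\mu_j\int_Ef_j^\gamma<\infty$. By (1),

$$
\int_Ef_j^\gamma\le\gamma\int_0^1u^{\gamma-1}\min\{T,\eta_j/u\}\,du. \tag{2}
$$

If $\gamma>1$, the right side is at most $C\eta_j$, and $(\mu_j)$ is bounded.

If $\gamma<1$, extend the integral to $(0,\infty)$ and split it at $\eta_j/T$. This gives the bound $C\eta_j^\gamma$, and Hölder's inequality yields

$$
\sum_j\mu_j\eta_j^\gamma\le\Big(\sum_j\mu_j^{1/(1-\gamma)}\Big)^{1-\gamma}\Big(\sum_j\eta_j\Big)^\gamma<\infty .
$$

If $\gamma=1$, split (2) at $e^{-c/\mu_j}$, with $c$ from Definition 1. Then

$$
\mu_j\int_Ef_j\le T\mu_je^{-c/\mu_j}+c\,\eta_j,
$$

and both terms are summable. ∎

We use Lemma 1 to build a small variation which stays high enough over all the gaps of $E$ in some interval.

**Lemma 2.** *Let either $V=V^{\sigma,p}$ with $\omega$ admissible for $(\sigma,p)$, or $V=C_c^1$ with $\omega(s)=s$. Let $E\subset(0,T)$ be compact with $|E|>0$, let $k\ge0$ be integrable on $[0,T]$, and let $\varepsilon>0$. Then there are $a<b$ in $E$ with $b-a<\varepsilon$, and $h\in V$ with $\|h\|_V<\varepsilon$, such that $h>0$ on $(a,b)$, $h=0$ elsewhere, and*

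$$
h(t)\ge\omega(\operatorname{dist}(t,E)),\qquad t\in[a,b], \tag{3}
$$

$$
\int_{[0,T]\setminus E}kh\,dt<\int_Eh\,dt. \tag{4}
$$

*Proof.* Every measurable set $E'\subset E$ of positive measure contains arbitrarily close points $a<b$ with

$$
\int_{[a,b]\setminus E}(1+k)\,dt<\frac{b-a}{16}. \tag{5}
$$

Indeed, let $a\in E'$ be a density point of $E'$ and a Lebesgue point of $(1+k)\mathbf 1_{[0,T]\setminus E}$, and let $b\downarrow a$ in $E'$.

Suppose that (5) holds, that $h$ is continuous, positive on $(a,b)$ and zero elsewhere, and that

$$
h\ge\tfrac14\|h\|_\infty\quad\text{on the middle half of }[a,b]. \tag{6}
$$

Then the right side of (4) is at least $\frac7{64}(b-a)\|h\|_\infty$, and the left side is at most $\frac1{16}(b-a)\|h\|_\infty$. So (4) holds. It remains to construct a small $h$ satisfying (3) and (6). Fix $\varepsilon'\in(0,\varepsilon)$.

*The case $V=V^{\sigma,p}$.* By Lemma 1 there is $J$ such that $2^{1-J}<\varepsilon'$ and $E'=\{a\in E:S_J(a)<\varepsilon'\}$ has positive measure. Choose $a<b$ in $E'$ satisfying (5) and $b-a<\min\{\varepsilon',\ell_J\}$. Define

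$$
h(t)=\sup_{j\ge J}\,2^{1-j}\min\Big\{\chi\Big(\frac{t-a}{\delta_j(a)}\Big),\ \chi\Big(\frac{b-t}{\delta_j(b)}\Big)\Big\}.
$$

This function is a uniform limit of finite maxima, so it is continuous. It is positive exactly on $(a,b)$, and $\|h\|_\infty<\varepsilon'$. By Proposition 1(i) and (ii),

$$
[h]_{\mathbb R}\le C\big(S_J(a)+S_J(b)\big)\le C\varepsilon' .
$$

Each term of the supremum is concave and nonnegative on $[a,b]$. It is therefore at least a quarter of its maximum on the middle half, which gives (6).

If $t\in[a,b]\setminus E$, there is $j>J$ with $\ell_j\le\operatorname{dist}(t,E)<\ell_{j-1}$. Then $t\in G_j$, so $t-a\ge\delta_j(a)$ and $b-t\ge\delta_j(b)$. Hence $h(t)\ge2^{1-j}=\omega(\ell_{j-1})$, and (3) follows.

*The case $V=C^1_c$.* At a density point $a$ of $E$ we have $\operatorname{dist}(t,E)=o(|t-a|)$. So, for some $s_0>0$, the following set $E'$ has positive measure: the density points $a\in E$ such that $\operatorname{dist}(t,E)\le\varepsilon'|t-a|$ whenever $|t-a|<s_0$. Choose $a<b$ in $E'$ satisfying (5) and $b-a<\min\{\varepsilon',s_0\}$. On $[a,b]$ put

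$$
w(t)=\frac{(t-a)(b-t)}{b-a},\qquad q(t)=w(t)+\frac{\operatorname{dist}(t,E)}{w(t)},\qquad q(a)=q(b)=0 .
$$

We have $\frac12\min\{t-a,b-t\}\le w(t)\le w_*:=(b-a)/4$. Thus $q$ is continuous and $q\le3\varepsilon'$. The function

$$
e(u)=\max\{q(t):t\in[a,b],\ w(t)\le u\}
$$

is continuous and nondecreasing on $[0,\infty)$. It vanishes only at zero and is constant for $u\ge w_*$. Set $h(t)=\int_0^{2w(t)}e(u)\,du$ on $[a,b]$, and $h=0$ elsewhere.

The derivative $h'=2e(2w)w'$ vanishes at $a$ and $b$, and $|h'|\le6\varepsilon'$. So $h\in C_c^1$ and $\|h\|_V\le C\varepsilon'$. Moreover $h\ge w\,e(w)\ge wq$, which gives (3) and positivity. On the middle half, $w\ge\frac34w_*$, and hence $h\ge\frac12w_*e(w_*)\ge\frac14\|h\|_\infty$. This is (6).

In both cases, a sufficiently small $\varepsilon'$ completes the proof. ∎

When admissibility fails, there is a system of obstacles which is invisible at almost every time but blocks all small trajectories.

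**Lemma 3.** *Suppose that $\omega$ is not admissible for $(\sigma,p)$. Then there are nonempty closed sets $K_j\subset\mathbb R$, $j\ge1$, and $\varepsilon_0>0$ with the following properties.*

*(i) For a.e. $t\in[0,T]$, we have $t\notin\bigcup_jK_j$, and $\operatorname{dist}(t,K_j)\ge\ell_j$ for all large $j$.*

*(ii) If $f\in W^{\sigma,p}$, $0\le f<\varepsilon_0$, and $f(t)\notin(0,2^{-j})$ for all $j$ and all $t\in K_j\cap[0,T]$, then $f\equiv0$.*

*Proof.* By Example 1, $\kappa>0$.

*Step 1.* Let $U_j$ be independent random variables, uniformly distributed on $(0,1]$. We find a positive summable sequence $(\eta_j)$ such that

$$
\big\|\big(\beta_j(\eta_j/U_j)^\kappa\big)_j\big\|_{\ell^p}=\infty\quad\text{almost surely}. \tag{7}
$$

A nonnegative sequence is enough, since we may add $2^{-j}$ to it.

If $(\beta_j)$ is unbounded, choose $j_1<j_2<\cdots$ with $\beta_{j_n}\ge n2^{n\kappa}$. Take $\eta_{j_n}=2^{-n}$, and $\eta_j=0$ for the other indices.

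If $(\beta_j)$ is bounded, then $\sigma p\le2$. Put $\gamma=\sigma p-1\in(0,1]$ and $\mu_j=\beta_j^p$.

When $\gamma<1$, the partial sums $X_j$ of the numbers $x_j=\mu_j^{1/(1-\gamma)}$ tend to infinity. By the Abel–Dini theorem, $\eta_j=x_jX_j^{-1/\gamma}$ is summable, whereas $\mu_j\eta_j^\gamma=x_j/X_j$ is not. Since $U_j\le1$, this gives (7).

When $\gamma=1$, we have $\sum_je^{-c/\mu_j}=\infty$ for every $c>0$. Partition the indices into consecutive finite blocks $B_n$ with $\sum_{j\in B_n}e^{-2^n/\mu_j}\ge1$. For $j\in B_n$ put $\eta_j=c_ne^{-2^n/\mu_j}$, where $c_n\le2^{-n}$ is chosen so that $\sum_{j\in B_n}\eta_j=2^{-n}$. For large $n$ and $j\in B_n$ we have $\mu_j\eta_j\le e^{-2^n/\mu_j}$, and hence

$$
\mathbb E\min\{1,\mu_j\eta_j/U_j\}\ge\mu_j\eta_j\log\frac1{\mu_j\eta_j}\ge2^n\eta_j .
$$

Each such block contributes at least $1$, so these expectations have an infinite sum. Independence and the inequality $e^{-x}\le1-\frac12\min\{1,x\}$ for $x\ge0$ give $\mathbb E\exp(-\sum_j\mu_j\eta_j/U_j)=0$. This is (7).

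*Step 2.* Let $Y_j$ be independent and uniform on $[0,1)$. Define

$$
\Pi_j=\frac{\ell_j}{\eta_j}(Y_j+\mathbb Z),\qquad\pi_j(a)=\min\{s>0:a+s\in\Pi_j\},\qquad S(a)=\big\|\big(2^{-j}\pi_j(a)^{-\kappa}\big)_j\big\|_{\ell^p}.
$$

For fixed $a$, the variables $\eta_j\pi_j(a)/\ell_j$ are independent and uniform on $(0,1]$. So $S(a)=\infty$ almost surely, by (7). Also $\mathbb P(\operatorname{dist}(a,\Pi_j)<\ell_j)\le2\eta_j$. By the Borel–Cantelli lemma and Fubini's theorem, we can fix a realization for which $S=\infty$ a.e. and the sets $\Pi_j$ satisfy (i).

*Step 3.* We now block the exceptional points. Each $\pi_j$ is positive and upper semicontinuous, so $S$ is lower semicontinuous. Hence

$$
F_n=\{0\}\cup\{a\in[0,T]:S(a)\le n\},\qquad F_n'=F_n+\{0,\tfrac12,\tfrac14,\tfrac18,\dots\}
$$

are compact null sets. Choose indices $\nu_1<\nu_2<\cdots$ with

$$
|\{t:\operatorname{dist}(t,F_n')<\ell_{\nu_n}\}|<2^{-n}.
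$$

Put $K_{\nu_n}=\Pi_{\nu_n}\cup F_n'$, and $K_j=\Pi_j$ for the other indices. By the Borel–Cantelli lemma, (i) still holds. Let $\varepsilon_0=2^{-\nu_1}$.

*Step 4.* Let $f$ be as in (ii). Since $0\in K_{\nu_1}$, we have $f(0)=0$. Suppose that $f\not\equiv0$. Then there are $a$ and $s_0>0$ with $f(a)=0$ and $f>0$ on $(a,a+s_0]\subset[0,T]$. If $a\in F_n$, then $f(a+2^{-k})\ge2^{-\nu_n}$ for all large $k$, contrary to continuity. Therefore $S(a)=\infty$.

For $k\ge0$ let $Q_k=[a+2^{-k-1}s_0,\,a+2^{-k}s_0]$ and $M_k=\max_{Q_k}f$. Since $f(a)=0$, Proposition 1(iii) gives

$$
2^{k\kappa}M_k\le2^{k\kappa}\sum_{l\ge k}\operatorname{osc}_{Q_l}f\le C\sum_{l\ge k}2^{-(l-k)\kappa}[f]_{Q_l}.
$$

By Proposition 1(iv) and Young's convolution inequality, $(2^{k\kappa}M_k)_k\in\ell^p$.

If $a+\pi_j(a)\in Q_k$, then $2^{-j}\le f(a+\pi_j(a))\le M_k$. Summing a geometric series, we obtain

$$
\sum_{j:\ a+\pi_j(a)\in Q_k}2^{-j}\pi_j(a)^{-\kappa}\le2M_k\,(2^{k+1}/s_0)^\kappa .
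$$

The terms with $\pi_j(a)>s_0$ have sum at most $s_0^{-\kappa}$. Thus $S(a)<\infty$, a contradiction. ∎

The last lemma will turn measurable multipliers into bounded ones.

**Lemma 4.** *Let $\xi:[0,T]\to\mathbb R^m$ be integrable and $\Lambda:[0,T]\to[0,\infty)$ measurable. Then there is $\varphi\in L^\infty[0,T]$ such that $\varphi\ge0$, $\varphi\Lambda\in L^\infty[0,T]$, and $\int_0^T\varphi\xi\,dt=\int_0^T\xi\,dt$.*

*Proof.* Let $B_n=\{\Lambda\le n\}$. The subspaces $X_n=\{\int_{B_n}u\xi\,dt:u\in L^\infty\}$ of $\mathbb R^m$ increase with $n$, so $X_n=X_N$ for some $N$ and all $n\ge N$. The vectors

$$
z_n=\int_{[0,T]\setminus B_n}\xi\,dt=\lim_{l\to\infty}\int_{B_l\setminus B_n}\xi\,dt
$$

belong to $X_N$ and tend to zero. The map $u\mapsto\int_{B_N}u\xi\,dt$ has a linear right inverse on the finite-dimensional space $X_N$. Hence there are functions $u_n$, vanishing outside $B_N$, with $\int_0^Tu_n\xi\,dt=z_n$ and $\|u_n\|_\infty\to0$. Take $\varphi=\mathbf 1_{B_n}+u_n$, with $n\ge N$ so large that $\|u_n\|_\infty\le1$. ∎

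## 3 Main Results

We now derive the optimality conditions for (CTP) and show that the requirement on the modulus cannot be weakened. We begin with the notion of optimality and with the constraint qualification of [16].

**Definition 2.** Let $V$ be a normed space of bounded measurable scalar functions. A point $\bar R\in\Omega$ is a *$V$-local minimizer* if for every $d\in\mathbb R^m$ there is $\varepsilon>0$ such that

$$
\Theta(\bar R+hd)\ge\Theta(\bar R)\quad\text{whenever }h\in V,\ \|h\|_V<\varepsilon,\ \bar R+hd\in\Omega .
$$

An optimal solution of (CTP) is a $V$-local minimizer for every $V$. A local minimizer of $\Theta$ on $\Omega\cap W^{\sigma,p}$, in the norm of $W^{\sigma,p}$, is a $V^{\sigma,p}$-local minimizer. This remains true if endpoint conditions are added.

**Definition 3.** Let $I(t)=\{i\in I:\rho_i(t,\bar R(t))=0\}$. *GMFCQ* holds at $\bar R\in\Omega$ if there is $v\in L^\infty_m[0,T]$ such that, for a.e. $t$,

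$$
H_{\partial^*\rho_i(t,\bar R(t))}(v(t))<0,\qquad\forall i\in I(t).
$$

We use the following assumptions at $\bar R\in\Omega$.

**(A1)** For a.e. $t$, the functions $\theta(t,\cdot)$ and $\rho_i(t,\cdot)$, $i\in I$, have bounded u.s.r.c $\partial^*\theta(t,\bar R(t))$ and $\partial^*\rho_i(t,\bar R(t))$ at $\bar R(t)$. These sets depend measurably on $t$, and $\partial^*\theta(\cdot,\bar R(\cdot))$ is integrably bounded.

**(A2)** There is a null set $N$ such that, for a.e. $\tau$, some number $L(\tau)\ge1$ satisfies

$$
\rho_i(t,\bar R(t)+y)\le\rho_i(\tau,\bar R(\tau)+y)+L(\tau)\,\omega(|t-\tau|)
$$

whenever $i\in I$, $t\in[0,T]\setminus N$, $|t-\tau|<1/L(\tau)$ and $|y|<1/L(\tau)$.

**(A3)** The function $\theta$ is $\mathcal L\otimes\mathcal B$-measurable. For each $d\in\mathbb R^m$ there are $s_0>0$ and an integrable $k\ge0$ such that, for a.e. $t$,

$$
\theta(t,\bar R(t)+sd)-\theta(t,\bar R(t))\le k(t)s,\qquad0<s<s_0 .
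$$

No boundedness, integrability or measurability is required of $L(\cdot)$. The objective need not be continuous in time, and none of the functions need be continuous in the second variable.

**Theorem 2.** *Let $\bar R$ be a $V$-local minimizer of (CTP) satisfying (A1). Assume one of the following:*

*(a) $V=L^\infty[0,T]$;*

*(b) $V=V^{\sigma,p}$, (A2) holds with a modulus admissible for $(\sigma,p)$, and (A3) holds;*

*(c) $V=C_c^1$, (A2) holds with $\omega(s)=s$, and (A3) holds.*

*Then*

$$
0\in\operatorname{co}\Big(\partial^*\theta(t,\bar R(t))\cup\bigcup_{i\in I(t)}\partial^*\rho_i(t,\bar R(t))\Big),\qquad\text{a.e. }t\in[0,T]. \tag{8}
$$

*If GMFCQ also holds at $\bar R$, there are a measurable $\hat\lambda:[0,T]\to\mathbb R^r$ and $\lambda\in L_r^\infty[0,T]$ such that*

$$
0\in\operatorname{co}\partial^*\theta(t,\bar R(t))+\sum_{i=1}^r\hat\lambda_i(t)\operatorname{co}\partial^*\rho_i(t,\bar R(t)),\qquad\text{a.e. }t\in[0,T], \tag{9}
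$$

$$
0\in\int_0^T\Big[\operatorname{co}\partial^*\theta(t,\bar R(t))+\sum_{i=1}^r\lambda_i(t)\operatorname{co}\partial^*\rho_i(t,\bar R(t))\Big]dt, \tag{10}
$$

*and, for all $i\in I$ and a.e. $t$,*

$$
\hat\lambda_i(t)\ge0,\quad\lambda_i(t)\ge0,\quad\hat\lambda_i(t)\rho_i(t,\bar R(t))=\lambda_i(t)\rho_i(t,\bar R(t))=0. \tag{11}
$$

*Proof.* Put

$$
g_0(t,y)=\theta(t,\bar R(t)+y)-\theta(t,\bar R(t)),\qquad g_i(t,y)=\rho_i(t,\bar R(t)+y),\quad i\in I .
$$

Let $\Gamma(t)$ be the set in (8). For a.e. $t$ it is nonempty, compact and convex.

*Step 1.* Suppose that (8) fails on a set which is not null. For almost every $\tau$ in this set, separation and the continuity of $H_{\Gamma(\tau)}$ give $d\in\mathbb Q^m$ with $H_{\Gamma(\tau)}(d)<0$.

For $i\in\{0\}\cup I(\tau)$, the function $g_i(\tau,\cdot)$ vanishes at $0$ and has a negative upper Dini derivative there in the direction $d$. For the other indices, $g_i(\tau,0)<0$ and this derivative is less than $+\infty$. Consequently, for some integer $n\ge1$,

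$$
g_i(\tau,sd)\le-s/n,\qquad0\le i\le r,\quad0<s\le1/n. \tag{12}
$$

There are only countably many pairs $(d,n)$. So we can fix one such that (12) holds for all $\tau$ in a set $B$ of positive outer measure. Note that (12) remains true when $n$ is increased.

*Step 2: case (a).* For small $s\in(0,1/n]$ we have $\bar R+sd\in Z$. Hence

$$
A_s=\{t:g_i(t,sd)\le-s/n,\ 0\le i\le r\}
$$

is measurable. It contains $B$, so $|A_s|>0$. For all small $s$, the function $\bar R+s\mathbf 1_{A_s}d$ is feasible and has cost at most $\Theta(\bar R)-s|A_s|/n$. This contradicts local minimality.

*Step 3: cases (b) and (c).* Increase $n$ and pass to a subset of $B$ of positive outer measure, so that (A2) holds with $L(\tau)(1+|d|)\le n$ for every $\tau\in B$. By (12), each $\tau\in B$ satisfies

$$
g_0(\tau,sd)\le-s/n,\qquad0<s\le1/n, \tag{13}
$$

and

$$
g_i(t,sd)\le-s/n+n\,\omega(|t-\tau|) \tag{14}
$$

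for all $i\in I$, all $0<s\le1/n$, and all $t\in[0,T]\setminus N$ with $|t-\tau|<1/n$.

The points $\tau$ that violate (13) form a measurable set, by Theorem 1. The points $\tau$ that violate (14) for some permitted $(i,s,t)$ form a relatively open set, because $\omega$ is continuous. Hence the points satisfying both conditions form a measurable set of positive measure. Choose a compact subset $E\subset(0,T)$ of it with $|E|>0$.

Take $k$ and $s_0$ from (A3) for the direction $d$. Apply Lemma 2 to $E$, the function $nk$, and $\varepsilon>0$, and put

$$
R=\bar R+n^2hd .
$$

For small $\varepsilon$ we have $R\in Z$, $b-a<1/n$ and $n^2h<\min\{1/n,s_0\}$.

Outside $(a,b)$ we have $R=\bar R$. For $t\in(a,b)\setminus N$, use (14) with $s=n^2h(t)$ and with $\tau$ a point of $E$ nearest to $t$. By (3),

$$
\rho_i(t,R(t))\le-nh(t)+n\,\omega(\operatorname{dist}(t,E))\le0,\qquad i\in I .
$$

Thus $R\in\Omega$. By (13), (A3) and (4),

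$$
\Theta(R)-\Theta(\bar R)\le-n\int_Eh\,dt+n\int_{[0,T]\setminus E}nk\,h\,dt<0 .
$$

Since $\|n^2h\|_V<n^2\varepsilon$ and $\varepsilon$ is arbitrarily small, this contradicts local minimality. So (8) holds in all three cases.

*Step 4.* Assume GMFCQ. By (8), for a.e. $t$ there is a convex combination

$$
\alpha_0\xi+\sum_{i\in I(t)}\alpha_i\zeta_i=0,\qquad\xi\in\operatorname{co}\partial^*\theta(t,\bar R(t)),\quad\zeta_i\in\operatorname{co}\partial^*\rho_i(t,\bar R(t)).
$$

If $\alpha_0=0$, the scalar product of the left side with $v(t)$ is negative, which is impossible. So we may divide by $\alpha_0$.

Consider the tuples $(t,\hat\lambda,\xi,\zeta_1,\dots,\zeta_r)$ such that $\xi$ and the $\zeta_i$ belong to the respective convex hulls and

$$
\hat\lambda\ge0,\qquad\hat\lambda_i\rho_i(t,\bar R(t))=0\ \ (i\in I),\qquad\xi+\sum_{i=1}^r\hat\lambda_i\zeta_i=0 .
$$

They form a set in $\mathcal L\otimes\mathcal B$ whose projection on $[0,T]$ has full measure. Theorem 1 gives measurable selections $\hat\lambda(t)$, $\xi(t)$ and $\zeta_i(t)$. This proves (9).

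By (A1), $\xi$ is integrable. Take $\varphi$ from Lemma 4 with $\Lambda=\sum_i\hat\lambda_i$, and put $\lambda=\varphi\hat\lambda$. Then $\lambda\in L^\infty_r[0,T]$ and (11) holds. Finally,

$$
\xi+\sum_{i=1}^r\lambda_i\zeta_i=(1-\varphi)\xi
$$

is integrable and has integral zero. This proves (10). ∎

**Remark 1.** The conclusion of [16, Theorem 2] consists of (10) and the conditions on $\lambda$ in (11). Optimality, measurability and integrable boundedness are not listed in that statement, but its proof uses them. With this reading, it is contained in case (a), and our proof does not use the Gordan theorem of [24].

The multiplier in (9) need not be integrable. For $\theta(t,x)=x$, $\rho(t,x)=-tx$ and $\bar R=0$, with the gradients as convexificators, it equals $1/t$.

Next we show that the admissibility assumption in case (b) is necessary, for each pair $(\sigma,p)$ and each modulus.

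**Theorem 3.** *Let $\omega$ be a modulus that is not admissible for $(\sigma,p)$. Take $m=r=1$, $Z=L^\infty[0,T]$ and $\theta(t,x)=-x$. There is a constraint function $\rho$ such that:*

*(i) $|\rho(t,x)-\rho(\tau,y)|\le\omega(|t-\tau|)+|x-y|$ for all $t,\tau,x,y$;*

*(ii) for a.e. $t$, $\rho(t,x)=-x$ for all $x$ in a neighborhood of $0$;*

*(iii) for some $\varepsilon_0>0$, the function $\bar R=0$ is the only $R\in\Omega\cap W^{\sigma,p}$ with $\|R\|_\infty<\varepsilon_0$.*

*In particular, $\bar R$ is a local minimizer of $\Theta$ on $\Omega\cap W^{\sigma,p}$. With $\partial^*\theta=\partial^*\rho=\{-1\}$, it satisfies (A1)–(A3) and GMFCQ. Nevertheless, (8) fails at almost every time, and neither (9) nor (10) holds with a nonnegative multiplier.*

*Proof.* Take $K_j$ and $\varepsilon_0$ from Lemma 3, and define

$$
\rho(t,x)=-x+\sup_{j\ge1}\Big(\min\{2x,2^{-j}\}-\omega(\operatorname{dist}(t,K_j))\Big)_+ . \tag{15}
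$$

The supremum is nondecreasing and $2$-Lipschitz in $x$, so $\rho$ is $1$-Lipschitz in $x$. Subadditivity of $\omega$ gives the estimate in $t$. This proves (i).

Let $t$ satisfy Lemma 3(i). For large $j$, the $j$-th term in (15) vanishes for all $x$. Each of the finitely many other terms vanishes near $x=0$, since $\operatorname{dist}(t,K_j)>0$. This proves (ii).

For $x\le0$ we have $\rho(t,x)=-x$, so $0\in\Omega$. If $R\in\Omega\cap W^{\sigma,p}$, continuity gives $\rho(t,R(t))\le0$ for every $t$. Hence $R\ge0$. For $t\in K_j\cap[0,T]$ and $0<x<2^{-j}$,

$$
\rho(t,x)\ge\min\{x,\,2^{-j}-x\}>0 .
$$

So $R(t)\notin(0,2^{-j})$ at these times, and Lemma 3(ii) gives (iii).

Assumptions (A1)–(A3) follow from (i), (ii) and the form of $\theta$, and GMFCQ holds with $v=1$. The set in (8) is $\{-1\}$. For nonnegative multipliers, the set in (9) and the integrand in (10) lie in $(-\infty,-1]$. ∎

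For problems posed directly in a Sobolev space, the two theorems give a characterization in terms of the constraint functions themselves.

**Corollary 1.** *For a modulus $\omega$, the following are equivalent.*

*(i) $\omega$ is admissible for $(\sigma,p)$.*

*(ii) Consider any problem (CTP) whose constraints satisfy, on each bounded set,*

$$
|\rho_i(t,x)-\rho_i(\tau,y)|\le C\big(\omega(|t-\tau|)+|x-y|\big),\qquad i\in I .
$$

*Then every local minimizer of $\Theta$ on $\Omega\cap W^{\sigma,p}$ at which (A1), (A3) and GMFCQ hold has multipliers satisfying (9)–(11).*

*Proof.* Theorem 3 shows that (ii) implies (i). Conversely, assume (i) and let $\bar R$ be such a minimizer. We claim that, for a.e. $\tau$,

$$
|\bar R(t)-\bar R(\tau)|=O(|t-\tau|^\sigma)\qquad(t\to\tau).
$$

This is clear for $p=\infty$. For $p<\infty$ there is an integrable $F$ with $[\bar R]_Q^p\le\int_QF$ for all intervals $Q\subset[0,T]$. Indeed, take $F=|\bar R'|^p$ if $\sigma=1$, and the inner integral in $[\bar R]_{[0,T]}^p$ if $\sigma<1$. Proposition 1(iii) then proves the claim at the Lebesgue points of $F$.

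Thus (A2) holds with the modulus $\tilde\omega(s)=\omega(s)+s^\sigma$. The modulus $s^\sigma$ is admissible by Example 1; denote its sequences by $\ell_j'$ and $\beta_j'$. The sequences of $\tilde\omega$ satisfy $\tilde\ell_j\ge\min\{\ell_{j+1},\ell'_{j+1}\}$, and so

$$
\tilde\beta_j\le2\max\{\beta_{j+1},\beta'_{j+1}\}.
$$

Hence $\tilde\omega$ is admissible, and Theorem 2(b) applies. ∎

The following example shows that $C^1$ cannot be replaced by $C^{1,\alpha}$ in case (c), for any $\alpha\in(0,1]$.

**Example 2.** Let $\theta(t,x)=-x$, and define $\rho$ by (15) with $\omega(s)=s$ and $K_j=j^22^{-j}\mathbb Z$. Then $\rho$ is Lipschitz in $(t,x)$. Property (i) of Lemma 3 follows from the Borel–Cantelli lemma. As in Theorem 3, (A1)–(A3) and GMFCQ hold at $\bar R=0$, while the FJ and KKT conditions fail.

Suppose that $f\not\equiv0$ is feasible, of class $C^{1,\alpha}$, and compactly supported in $(0,T)$. Then $f\ge0$, and there is $a\in(0,T)$ with $f(a)=f'(a)=0$ and $f>0$ immediately to the right of $a$. For each large $j$, choose $t_j\in K_j\cap(a,a+j^22^{-j}]$. Feasibility gives

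$$
2^{-j}\le f(t_j)\le C(j^22^{-j})^{1+\alpha},
$$

which is impossible for large $j$. So $\bar R$ is optimal against all compactly supported $C^{1,\alpha}$ variations.

## 4 Conclusion

Under (A1)–(A3) and GMFCQ, the KKT conditions of [16], together with their pointwise form, need only optimality against small $W^{\sigma,p}$ variations, provided that the time modulus of the constraints is admissible. For every other concave modulus they can fail, even when the constraint is linear near the minimizer at almost every time. The form of the criterion changes at $\sigma p=2$. For locally Lipschitz data, the results apply to the Clarke and Michel–Penot sub-differentials whenever these satisfy (A1). We have not treated equality constraints, constraints with memory, or the borderline spaces with $\sigma p=1$ and $\sigma<1$.
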